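# Accelerating 3PC: An Iterated-Logarithm Law for Three Point Compressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Three point compressors (3PC), introduced by Richtárik et al. (2022), describe error feedback and lazy aggregation by one inequality with two parameters, $A$ and $B$. The complexity bound proved there for strongly convex problems is linear in the condition number $\kappa$. We determine how far it can be improved when the workers keep their compressors and the server may follow any deterministic rule. For every fixed $A<1$ and $B>0$, reducing the optimality gap by a constant factor takes
$$\sqrt{\kappa}\cdot 2^{\Theta(\log^*\kappa)}$$
rounds in the worst case, where $\log^*$ is the iterated logarithm. Thus Nesterov's rate is unattainable, even with the EF21 mechanism, although the usual logarithmic overhead is avoidable. In the parameter range of the standard mechanisms, our bounds also give the sharp dependence on $A$, $B$ and the smoothness constants. The lower bound comes from a recursive construction that charges the server a constant factor at each of about $\log^*\kappa$ time scales.

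## 1 Introduction

Compression makes a round of distributed training cheaper, and momentum reduces the number of rounds. We study how well the two can be combined.

### 1.1 The distributed problem

A server and $n$ workers wish to solve
$$\min_x\ f(x):=\frac1n\sum_{i=1}^n f_i(x),$$
where worker $i$ holds $f_i$. The average $f$ is $\mu$-strongly convex and $L_-$-smooth, and $\kappa:=L_-/\mu$. A second constant $L_+\ge L_-$ measures the smoothness of the local functions (Section 5.1).

### 1.2 Communication through three point compressors

Richtárik et al. (2022) call a possibly random map a *three point compressor* with parameters $A\in(0,1]$ and $B\ge0$ if
$$\mathbb E\|\mathcal C_{h,y}(x)-x\|^2\le(1-A)\|h-y\|^2+B\|x-y\|^2\qquad\text{for all }h,y,x. \tag{1}$$
When the server broadcasts $x^{t+1}$, worker $i$ updates its gradient estimate to
$$g_i^{t+1}=\mathcal C_{g_i^t,\nabla f_i(x^t)}\big(\nabla f_i(x^{t+1})\big). \tag{2}$$
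The main example is the EF21 mechanism $h+\mathcal C(x-h)$ of Richtárik et al. (2021). Here $\mathcal C$ is contractive, meaning $\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$. Lazy aggregation (LAG) is an example with $A=1$, and CLAG combines the two.

The 3PC method pairs (2) with the step $x^{t+1}=x^t-\gamma g^t$, where $g^t=\frac1n\sum_i g_i^t$. With the stepsize in Corollary 5.9 of Richtárik et al. (2022), a constant-factor reduction of the gap takes
$$O\Big(\frac{L_-+L_+\sqrt{B/A}}{\mu}+\frac1A\Big)$$
rounds. We keep (2) and ask what the best server can do.

## 2 Motivation and Background

### 2.1 Acceleration with compression

Richtárik et al. (2024) and Berg Thomsen et al. (2026) sharpen the analysis of unaccelerated error feedback. For contractive compressors, He et al. (2023), building on Huang et al. (2022), prove that zero-respecting methods need $\Omega(\alpha^{-1}\sqrt\kappa\log(1/\varepsilon))$ rounds. Their method NEOLITHIC matches this up to logarithms by compressing each gradient repeatedly. The 3PC analogue is to wait at each iterate until the error has decayed, which costs a factor $\log\kappa$.

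Gao et al. (2025) obtain an accelerated convex rate with no logarithm. Their workers send a second, error-compensated message, so the method lies outside (2). They also assume that local gradient differences are bounded through the Bregman divergence of $f$.

### 2.2 Acceleration with inexact gradients

Vasin and Gasnikov (2026) show that a fixed relative gradient error worsens the exponent of $\kappa$ for linear-span methods. Paing and Jacot (2026) study oracles whose price is exponential in the number of correct digits. Inequality (1) is more forgiving than either model, because the server gains digits at a constant rate by waiting. One might therefore expect it to cost only a constant factor. We show that the cost is unbounded.

## 3 Summary of Contributions

• **A lower bound above Nesterov's rate.** Every deterministic server needs $\sqrt\kappa\,2^{\Omega(\log^*\kappa)}$ rounds (Theorem 5.3). We make no span assumption. Two workers suffice, and the bound holds for the EF21 mechanism with any fixed $\alpha<1$ (Theorem 5.4).

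• **A matching method.** A method with a fixed schedule needs $\sqrt\kappa\,2^{O(\log^*\kappa)}$ rounds with any three point compressor, including a randomized one (Theorem 5.5).

• **A dichotomy.** Nesterov's rate is attainable over the class (1) exactly when $A=1$ or $B=0$ (Corollary 5.6). In particular, it is attainable with LAG but not, in the worst case, with EF21.

**Table 1.** Rounds per constant-factor reduction of the gap, when $L_+\asymp L_-$, $A\asymp\alpha$, $B\asymp1/\alpha$ and $A\le 1/2$.

| Source | Setting | Rounds |
|---|---|---|
| Richtárik et al. (2022) | any 3PC | $O(\kappa/\alpha)$ |
| He et al. (2023) | contractive compressors, convex $f_i$ | $\Omega(\sqrt\kappa/\alpha)$ and $\tilde O(\sqrt\kappa/\alpha)$ |
| Theorem 5.3 (NEW) | worst 3PC, any deterministic server | $\frac{\sqrt\kappa}{\alpha}2^{\Omega(\log^*\kappa)}$ |
| Theorem 5.5 (NEW) | any 3PC | $\frac{\sqrt\kappa}{\alpha}2^{O(\log^*\kappa)}$ |

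## 4 Three Point Compressors with a Free Server

**Definition 4.1 (Method).** A *method* chooses $x^{t+1}$ as an arbitrary deterministic function of the problem parameters and of all estimates $g_i^s$ with $s\le t$. The workers start from $g_i^0=\nabla f_i(x^0)$ and follow (2). They may use different compressors with the same $A$ and $B$. The output after $T$ rounds is $x^T$.

Throughout, we write
$$H:=\sqrt{AB}\,\frac{L_+}{L_-},\qquad b:=2+H,\qquad G^t:=\frac1n\sum_i\|g_i^t-\nabla f_i(x^t)\|^2 .$$
The iterated logarithm is $\log_b^*t=0$ for $t\le1$, and $\log_b^*t=1+\log_b^*(\log_bt)$ otherwise. It is nonincreasing in $b$. Replacing $t\ge1$ by a constant multiple of $t^2$ changes it by $O(1)$, uniformly in $b\ge2$.

### 4.1 An accelerated method

Normalize $L_-=1$. A *subproblem of modulus* $\lambda\in(0,2]$ is a function $\psi=f+q$, where $q$ is a quadratic known to the server with Hessian $(\lambda-\mu)I\succeq0$. It is $\lambda$-strongly convex and $(1+\lambda)$-smooth. Each routine below starts at the last broadcast point $x$ and ends at the point it returns. We write $g$ for the latest average estimate and put $\theta=10^{-4}$.

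**Move$(x',\eta)$.** Walk to $x'$ in $\lceil1/A\rceil$ equal steps. Stay there for $\lceil A^{-1}\log(b^2/\eta)\rceil$ rounds.

**Flatten$(\psi)$.** Let $\psi_0=\psi$ and $\lambda_s=2^s\lambda$, and let $S\ge0$ be the first index with $\lambda_S\ge1$. For $s=0,\dots,S$, compute $x_{s+1}=\mathrm{Contract}(\psi_s)$ and set $\psi_{s+1}=\psi_s+\frac{\lambda_s}2\|\cdot-x_{s+1}\|^2$. Return $x_{S+1}$.

**Contract$(\psi)$.** If $\lambda\ge1$, repeat $\mathrm{Move}\big(x-\frac{g+\nabla q(x)}{1+\lambda},\frac1{16}\big)$ forty times.

If $\lambda<1$, set $\beta=1$ when $1/\lambda\le b^{16}$, and $\beta=(\log_b(1/\lambda))^{-2}$ otherwise. Put $y_0=z_0=x$ and
$$N=\big\lceil1600\sqrt{\beta/\lambda}\,\big\rceil,\qquad \eta=\frac{\lambda^3}{20N^3},\qquad a_k=\frac{k+1}{4\beta},\qquad S_k=\frac{k(k+1)}{8\beta}.$$
For $k=0,\dots,N-1$:

1. Set $c_k=(S_ky_k+a_kz_k)/S_{k+1}$ and call $\mathrm{Move}(c_k,\eta)$.
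2. Compute $y_{k+1}=\mathrm{Flatten}\big(\psi+\frac\beta2\|\cdot-c_k\|^2\big)$.
3. Call $\mathrm{Move}(y_{k+1},\eta)$ and set $z_{k+1}=z_k-a_k\big(g+\nabla q(y_{k+1})\big)$.

Finish with $\mathrm{Move}(y_N,\theta/16)$.

The loop in Contract is the accelerated proximal scheme of Monteiro and Svaiter (2013); see also Kovalev et al. (2022). Flatten is recursive regularization (Allen-Zhu, 2018; Lan et al., 2023). We nest them so that each long wait is paid for by an equally long inner computation. One level of nesting replaces the condition number $K$ by $\log_b^2K$ and loses a constant factor.

### 4.2 Why every level must lose a constant factor

Our lower bound starts from the resisting oracle of Nemirovski and Yudin (1983), smoothed as in Guzmán and Nemirovski (2015). That function is a maximum of affine pieces with orthogonal slopes. As in Huang et al. (2022), the compressor withholds the newest direction.

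The new step is to tilt every piece slightly along one additional direction. Exploiting a small tilt requires long moves, and after a long move (1) allows the compressor to hide the gradient for many rounds. The server's position along this direction is therefore almost frozen for long stretches.

The adversary chooses the tilt after seeing that position. One sign brings the minimizer closer. The other makes most of the server's descent spurious. Either way, the condition number needed to delay the server for a given time falls by a factor close to $16/25$. The construction can be nested, with each level exponentially longer than the one below.

## 5 Theory

### 5.1 Assumptions

**Assumption 5.1.** The function $f$ is $L_-$-smooth and $\mu$-strongly convex, with minimum value $f^*$.

**Assumption 5.2.** For some $L_+\ge L_-$ and all $x,y$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L_+^2\|x-y\|^2.$$

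These are the assumptions of Richtárik et al. (2022) in their strongly convex regime. As there, the $f_i$ need not be convex.

Let $T^\star$ be the least $T$ for which, in every dimension, some method guarantees
$$\mathbb Ef(x^T)-f^*\le\tfrac14\big(f(x^0)-f^*\big)$$
for all such problems and all compressors satisfying (1). Below, $c$ and $C$ are positive universal constants.

### 5.2 Lower bounds

**Theorem 5.3.** Let $A\le\frac12$, $H\ge\frac12$ and $\kappa\ge4000$. For every method and every
$$T\le c\,\frac{\log b}{A}\,\sqrt\kappa\,\Big(\frac65\Big)^{\log_b^*\kappa},$$
there are two functions satisfying Assumptions 5.1 and 5.2, and deterministic compressors satisfying (1), such that
$$f(x^T)-f^*\ge\tfrac12\big(f(x^0)-f^*\big)>0. \tag{3}$$
Dimension $O((T+1)\log\kappa)$ suffices.

The conditions on $A$ and $H$ hold for the parameters of EF21 and CLAG in Table 1 of Richtárik et al. (2022) whenever $\alpha\le3/4$. The next result shows that the overhead already occurs within EF21, however mild the compression.

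**Theorem 5.4.** For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. If $\kappa\ge1/c_\alpha$ and $T\le c_\alpha\sqrt\kappa\,(6/5)^{\log_2^*\kappa}$, then every method satisfies (3) on some problem obeying Assumptions 5.1 and 5.2. In this problem, two workers use the EF21 mechanism with deterministic contractive compressors of parameter $\alpha$.

### 5.3 Upper bound

**Theorem 5.5.** Let Assumptions 5.1 and 5.2 hold, and let $A\in(0,1]$ and $B\ge0$. Each call of $\mathrm{Flatten}(f)$ takes at most
$$\frac{\log b}{A}\,\sqrt\kappa\;C^{\,1+\log_b^*\kappa}$$
rounds and divides the expectation of $f(x^t)-f^*+G^t/(2\mu)$ by at least $32$.

Combining the three theorems gives the following.

**Corollary 5.6.** Fix $A$, $B$ and $L_+/L_-$, and let $\kappa\to\infty$. If $A=1$ or $B=0$, then $T^\star=O(\sqrt\kappa)$. Otherwise $T^\star=\sqrt\kappa\,2^{\Theta(\log_2^*\kappa)}$.

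**Corollary 5.7.** Suppose $f$ is only convex and has a minimizer within distance $R$ of $x^0$. The bounds of Theorems 5.3 and 5.5, with $\kappa:=L_-R^2/\varepsilon\ge1$ and under the same parameter conditions, hold for the number of rounds needed to reach $\mathbb Ef(x^T)-f^*\le\varepsilon$. In particular, under the conditions of Theorem 5.3, no method has an $O(1/T^2)$ rate.

### 5.4 Commentary

The lower bounds concern deterministic servers and worst-case compressors, which depend on the instance. One local function in our construction is nonconvex. We do not know whether the overhead persists for randomized servers or for convex local functions, and we have not determined the base of the exponential. The constants in Section 4.1 are chosen for short proofs rather than for practical use.

# APPENDIX

## A Proofs of the Lower Bounds

### A.1 A game with noisy moves

Fix $b\ge2$ and $\tau>0$. A player chooses points $x^0=0,x^1,\dots,x^T\in\mathbb R^d$. Round $t$ has a *noise level* $r_t$, determined by $x^0,\dots,x^t$, such that $r_0=0$ and
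$$r_t\ge b^{\,1-(t-t')/\tau}\,\|x^t-x^{t'}\|\qquad\text{for all }t'<t. \tag{4}$$
After seeing $x^t$ with $t<T$, an adversary gives an answer $\hat g^t$. Write $\delta_t=\|x^{t+1}-x^t\|$.

**Proposition A.1.** Let $K\ge10$, $T\le c\,\tau\sqrt K\,(6/5)^{\log_b^*K}$ and $d\ge(T+1)(3+\log_2K)$. There is $D=D(K,b)>0$ such that the adversary can answer, and afterwards exhibit a convex $1$-smooth function $\varphi$ and a point $x^\circ$, with the following properties.

(a) The errors $w^t=\nabla\varphi(x^t)-\hat g^t$ satisfy $\|w^t\|\le r_t$ and $\|w^{t+1}\|\le\|w^t\|+\delta_t$.

(b) We have $-D\le\varphi(0)\le0$, $\ \varphi(x^T)\ge-D$, $\ \varphi(x^\circ)=\min\varphi=-4D$, and $\|x^\circ\|^2\le16KD$.

### A.2 The recursive construction

Fix an integer $k\ge0$ and put $\Gamma=2^{k+2}$. Let $M_0=1$, $D_0=5$ and $\rho_0=2$. For $j=1,\dots,k$ define
$$J_j=\big\lceil\Gamma^2b^{\,2^{j+1}M_{j-1}}\big\rceil,\qquad N_j=2^jJ_j,\qquad M_j=N_jM_{j-1},$$
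$$D_j=(N_j+5J_j)D_{j-1},\qquad \rho_j=\tfrac{16}{25}(N_j+5J_j)\rho_{j-1}.$$
Round $t$ is *quiet* if $r_t\le\Gamma$. A *fresh direction* is a unit vector orthogonal to all points played so far and to all directions chosen so far.

A *wall* of level $j\le k$ and scale $\sigma\in[1,4^{k-j}]$ is a procedure run by the adversary. It is launched in a quiet round $t_0$. It handles that round and every later quiet round until it finishes or is stopped by its caller. It creates affine functions, called *pieces*. In each handled round $t$ it names a *current piece* and a *height* $h_t$.

**Level 0.** At launch, create
$$\pi_1(x)=\sqrt\sigma\langle u_1,x\rangle,\qquad \pi_2(x)=\sqrt\sigma\langle u_2,x\rangle-3\sigma .$$
The direction $u_1$ is fresh. The direction $u_2$ is *pending*: it is chosen fresh only when the wall finishes or is stopped. The current piece is always $\pi_2$, and $h_t=-5\sigma$. The wall finishes in the first handled round with
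$$r_t\le\sqrt\sigma\le\|x^t-x^{t_0}\|. \tag{5}$$
We call $\sigma$ the scale of these two pieces, also after higher levels have modified them.

**Level $j\ge1$.** At launch, choose a fresh direction $z$. Put $s(x)=\sqrt{\sigma/J_j}\,\langle z,x\rangle$ and $U=\sigma D_{j-1}$. The wall maintains a reference value $\bar s$ and two lines, initially
$$\bar s=0,\qquad P(s)=-\tfrac15s,\qquad Q(s)=\tfrac35s .$$
The lines are only ever lowered by constants. The wall runs walls of level $j-1$, its *children*, one at a time. It handles round $t$ as follows.

1. If $|s(x^t)-\bar s|>U$, record a *jump*, stop the running child if there is one, and set $\bar s=s(x^t)$.
2. If no child is running, launch one.
   - If $Q(\bar s)-P(\bar s)\ge5U$, launch a *$Q$-child* of scale $4\sigma$ and give it a copy $\Lambda$ of $Q$. Then lower $Q$ by $4U$.
   - Otherwise, launch a *$P$-child* of scale $\sigma$ and give it a copy $\Lambda$ of $P$. Then lower $P$ by $U$, and lower $Q$ by the least nonnegative amount that ensures $Q(\bar s)\le P(\bar s)-U$.
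3. Let the child handle the round. Each piece $\pi$ of the child becomes the piece $\pi+\Lambda\circ s$ of the wall. The current piece is inherited in this way. The height is the child's height plus $\Lambda(s(x^t))$.
4. Finish if $N_j$ children have finished or $J_j$ jumps have occurred.

A wall that finishes or is stopped also stops its running child. The directions of a wall include those of its descendants.

**Lemma A.2.** A wall of level $j$ and scale $\sigma$ has the following properties, whether it finishes or is stopped.

(i) Its directions are orthogonal to $x^0,\dots,x^{t_0}$. Each piece has its gradient in their span and satisfies $\pi(0)\le0$.

(ii) In each handled round, $h_t\ge-\sigma D_j$. The current piece $\pi$, of scale $\sigma'$, satisfies $\pi(x^t)=h_t+2\sigma'$. Every piece $\pi'$ created in a later round satisfies $\pi'(x^t)\le h_t$.

(iii) Some $v$ in the span of its directions satisfies $\|v\|^2\le\rho_j/\sigma$ and $\langle\nabla\pi,v\rangle\le-1$ for all its pieces.

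(iv) It does not finish before round $t_0+M_j\tau$.

*Proof.* Property (i) holds by construction. At level 0, (ii) holds because $u_2$ is orthogonal to every handled point. For (iii), take $v=-(u_1+u_2)/\sqrt\sigma$. Property (iv) follows from (4) and (5). Now let $j\ge1$ and assume the lemma for the children.

*Proof of (ii).* The identity for the current piece is inherited. Consider a child with scale $\sigma_c$ and line $\Lambda$. Just after its launch, the updated lines satisfy
$$\max\{P(s),Q(s)\}=\Lambda(s)-\sigma_cD_{j-1}\qquad\text{whenever }|s-\bar s|\le U. \tag{6}$$
Indeed, the right side is the lowered version of the line given to the child. At $\bar s$ it exceeds the other line by at least $U$, and the two slopes differ by $4/5$.

Every round $t$ handled by this child has $|s(x^t)-\bar s|\le U$. By (6) and induction,
$$h_t\ge\max\{P,Q\}(s(x^t)). \tag{7}$$
This remains true for all later versions of the lines. By (i), the pieces of a later child are nonpositive at $x^t$ before that child's line is added. By (7), they are at most $h_t$ after it is added. Later pieces of the same child are covered by induction.

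To bound the heights, note that $\frac34P+\frac14Q$ is a constant function, initially zero, that lies below $\max\{P,Q\}$. A $Q$-child lowers it by $U$.

A $P$-child lowers $Q$ by $\max\{0,Q(\bar s)-P(\bar s)+2U\}$, evaluated before the launch. This amount is less than $7U$. It is at most $U$ if an earlier $P$-child has been launched since $\bar s$ was last set, because then $Q(\bar s)-P(\bar s)\le-U$.

Hence each child lowers the constant by at most $U$, except for at most $J_j+1$ children, which lower it by at most $\frac52U$. Every child but the last has finished or was stopped by a jump, so there are at most $N_j+J_j+1$ children. The total decrease is at most
$$\big(N_j+\tfrac52(J_j+1)\big)U\le\sigma D_j .$$
Together with (7), this gives $h_t\ge-\sigma D_j$.

*Proof of (iii).* Let $v_c$ be the vector supplied by child $c$, and set
$$v=\sqrt{J_j/\sigma}\,z+\tfrac45\sum_{P\text{-children}}v_c+\tfrac85\sum_{Q\text{-children}}v_c .$$
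The summands are mutually orthogonal, and $s(v)=1$. Along $v$, a piece from a $P$-child has slope at most $-\frac45-\frac15=-1$. A piece from a $Q$-child has slope at most $-\frac85+\frac35=-1$.

Since $Q$-children have scale $4\sigma$, a child of either kind contributes at most $\frac{16}{25}\rho_{j-1}/\sigma$ to $\|v\|^2$. Using $\frac{16}{25}\rho_{j-1}\ge1$, we obtain
$$\sigma\|v\|^2\le J_j+\tfrac{16}{25}(N_j+J_j+1)\rho_{j-1}\le\rho_j .$$

*Proof of (iv).* If $N_j$ children finish, their disjoint lifetimes take at least $N_jM_{j-1}\tau=M_j\tau$ rounds.

Now suppose that $\bar s$ is set in round $t'$ and the next jump occurs in round $t$. Then
$$\|x^t-x^{t'}\|>U\sqrt{J_j/\sigma}\ge\sqrt{J_j}\ge\Gamma\,b^{\,2^jM_{j-1}} .$$
Since $r_t\le\Gamma$, inequality (4) gives $t-t'\ge2^jM_{j-1}\tau$. Thus $J_j$ jumps also take at least $M_j\tau$ rounds. ∎

The proofs of (i)–(iii) do not use the fact that the handled rounds are quiet.

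**Lemma A.3.** For every $K\ge10$ there are integers $0\le k\le\log_2K$ and $m\ge1$ such that
$$m^2D_k\rho_k\le K\qquad\text{and}\qquad mM_k\ge c\sqrt K\,(6/5)^{\log_b^*K}.$$

*Proof.* Let $\Pi_k=D_k\rho_k$, computed in the construction with top level $k$. Then $\Pi_0=10$, $\Pi_k\ge2^k$, and
$$\Pi_k=10\Big(\frac{16}{25}\Big)^kM_k^2\prod_{j=1}^k(1+5\cdot2^{-j})^2\le10e^{10}\Big(\frac{16}{25}\Big)^kM_k^2 . \tag{8}$$
Take the largest $k$ with $\Pi_k\le K$, and let $m=\lfloor\sqrt{K/\Pi_k}\rfloor$. By (8), $mM_k=\Omega(\sqrt K\,(5/4)^k)$.

It remains to compare $k$ with $\log_b^*K$. For any top level $k$, put $E=2^{k+4}$. The definitions give
$$M_j\le2^{3k+5}\,b^{\,2^{k+1}M_{j-1}}M_{j-1}\le b^{EM_{j-1}},$$
and hence $2EM_j\le b^{2EM_{j-1}}$. Therefore $\log_b^*(2EM_k)\le k+\log_b^*(2E)$. By (8), it follows that $\log_b^*\Pi_k\le k+O(\log(k+2))$.

Our choice of $k$ has $K<\Pi_{k+1}$, so $\log_b^*K\le k+O(\log(k+2))$. Since $6/5<5/4$, we conclude that $(6/5)^{\log_b^*K}=O((5/4)^k)$. ∎

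### A.3 Proof of Proposition A.1

**The function.** Take $k$ and $m$ from Lemma A.3, and put $D=mD_k$. The adversary runs up to $m$ walls of level $k$ and scale $1$ in succession. Each is launched in the first quiet round after its predecessor finishes, and the first is launched in round 0. The pieces and heights of the $i$-th wall are lowered by $(i-1)D_k$.

Since $T\le mM_k\tau$, Lemma A.2(iv) shows that the walls are not exhausted before round $T$. Round $T$ is handled whatever its noise level, and then all walls are stopped. At most $k+2$ directions are introduced per round, so fresh directions always exist.

By (i), property (ii) holds for the whole sequence of walls, with $h_t\ge-D$. Adding the vectors from (iii) gives a vector $v$ with $\|v\|^2\le m\rho_k$ along which every piece has slope at most $-1$.

Let $F$ be the maximum of all pieces and the constant $-4D$. Define its Moreau envelope
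$$\varphi(x)=\min_y\big\{F(y)+\tfrac12\|y-x\|^2\big\}.$$
Define $F_t$ and $\varphi_t$ in the same way from the pieces created in rounds $0,\dots,t$. We use the following standard facts.

- The envelope is convex and $1$-smooth, and $-4D\le\varphi\le F$.
- Its gradient $g=\nabla\varphi(x)$ is characterized by $g\in\partial F(x-g)$. Thus $g$ is a convex combination of the gradients of the affine functions that attain the maximum at $x-g$.
- It satisfies $\varphi(x)\ge F(x-g)$.

In particular, $\varphi(0)\le0$. The point $x^\circ=4Dv$ satisfies $\varphi(x^\circ)=-4D$ and $\|x^\circ\|^2\le16D^2m\rho_k\le16KD$.

**Later pieces do not affect handled rounds.** A piece of scale $\sigma'$ has gradient $\sqrt{\sigma'}u+p$. Here $u$ is used by no other piece, and $p$ lies in the span of the directions $z$. Moreover,
$$1\le\sigma'\le4^k,\qquad \|p\|\le\sum_{j=1}^k2^kJ_j^{-1/2}\le\tfrac14 .$$
Let $t$ be a handled round and $g=\nabla\varphi_t(x^t)$. The current piece $\pi$ satisfies $\langle\nabla\pi,g\rangle\le\sigma'+\frac1{16}$. Any later piece $\pi'$ satisfies $|\langle\nabla\pi',g\rangle|\le\frac1{16}$. By (ii),
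$$\pi'(x^t-g)\le h_t+\tfrac1{16}<h_t+\tfrac{15}{16}\le\pi(x^t-g).$$
Hence $g\in\partial F(x^t-g)$. It follows that $\nabla\varphi(x^t)=g$ and $\varphi(x^t)\ge h_t\ge-D$. Applying this to rounds $0$ and $T$ completes the proof of (b).

**The answers.** In a round that is not quiet, the adversary repeats its previous answer. In a quiet round, the walls act first. The adversary then answers $\nabla\varphi_t(x^t)$, with the component along the pending direction removed if a direction is still pending.

This answer is available before the pending direction is chosen. Any two admissible choices are exchanged by an orthogonal map that fixes $x^t$ and all directions already chosen, so they give the same answer.

**Proof of (a).** All gradients and answers have norm at most $2^k+\frac14$. In a round that is not quiet, this gives $\|w^t\|\le\Gamma<r_t$.

In a quiet round with no pending direction, $w^t=0$. Otherwise, let $\sigma$ be the scale of the running level-0 wall, $t_0$ its launch round, and $g=\nabla\varphi(x^t)$. Then $\|w^t\|=\langle u_2,g\rangle\in[0,\sqrt\sigma]$, which suffices if $r_t>\sqrt\sigma$.

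If $r_t\le\sqrt\sigma$, then $\|x^t-x^{t_0}\|<\sqrt\sigma$, because (5) fails. The terms added by higher levels are common to the two pieces of this wall, so
$$(\pi_1-\pi_2)(x^t-g)=\sqrt\sigma\langle u_1,x^t-g\rangle+\sqrt\sigma\langle u_2,g\rangle+3\sigma\ge\sigma>0 .$$
Thus $\pi_2$ does not attain the maximum at $x^t-g$, and $w^t=0$.

Finally, $\hat g^{t+1}$ is one of three vectors: $\hat g^t$, the gradient $\nabla\varphi(x^{t+1})$, or the projection of that gradient onto $u_2^\perp$. The subspace $u_2^\perp$ contains $\hat g^t$. In each case,
$$\|w^{t+1}\|\le\|\nabla\varphi(x^{t+1})-\hat g^t\|\le\|w^t\|+\delta_t .\qquad∎$$

### A.4 From the game to compressors

We use noise levels of the form $r_0=0$ and $r_{t+1}^2=\xi r_t^2+\nu\delta_t^2$, with $0<\xi<1$ and $\nu>0$. By the Cauchy–Schwarz inequality,
$$\|x^t-x^{t'}\|^2\le\Big(\sum_{i=t'}^{t-1}\xi^{t-1-i}\delta_i^2\Big)\Big(\sum_{i=0}^{t-t'-1}\xi^{-i}\Big)\le\frac{r_t^2\,\xi^{-(t-t')}}{\nu(1-\xi)}. \tag{9}$$
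This will give (4).

Let $L\le L_-/50$ and suppose that $K:=L/(4\mu)\ge10$. Run the given method from the origin of $\mathbb R^d\times\mathbb R^T$. Denote its iterates by $(x^t,y^t)$, and let $e_0,\dots,e_{T-1}$ be the standard basis of $\mathbb R^T$. Feed $x^t$ to the adversary, and define
$$f_1=2L\varphi(x)+\frac{L_+}4\|x\|^2,\qquad f_2=-\frac{L_+}4\|x\|^2+\mu\|(x,y)\|^2 .$$
Worker 2 uses the identity compressor. Worker 1 reports
$$g_1^t=\Big(2L\hat g^t+\frac{L_+}2x^t,\ \ 4Lr_te_t\Big).$$
Both reports can be produced during the game, and $g_1^0$ is exact.

Both local functions are $L_+$-smooth. Their average $f=L\varphi+\frac\mu2\|(x,y)\|^2$ satisfies Assumption 5.1. By Proposition A.1(b),
$$f^*\le-4LD+8\mu KD=-2LD,\qquad -LD\le f(0)\le0,\qquad f(x^T,y^T)\ge-LD .$$
Hence $f(x^T,y^T)-f^*\ge-f^*/2\ge(f(0)-f^*)/2>0$, which is (3).

It remains to produce the reports of worker 1 with an admissible compressor. Since $f_1$ does not depend on $y$, we omit that argument. Put $d_t=\nabla f_1(x^{t+1})-\nabla f_1(x^t)$. Convexity of $\varphi$ gives $\|d_t\|\ge L_+\delta_t/2$. The squared error of worker 1 is
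$$E_t:=\|g_1^t-\nabla f_1(x^t)\|^2=4L^2\big(\|w^t\|^2+4r_t^2\big).$$

**Proof of Theorem 5.3.** Take $L=L_-/50$, $\xi=(1-A)^2$ and $\nu=b^2/A$. Then $K=\kappa/200$. Since $\xi\ge e^{-4A}$ and $\nu(1-\xi)\ge b^2$, inequality (9) gives (4) with $\tau=\log b/(2A)$. Proposition A.1 therefore covers the stated range of $T$, after adjusting $c$.

By Proposition A.1(a), $\|w^{t+1}\|^2\le(1+A)\|w^t\|^2+2\delta_t^2/A$ and $\|w^t\|\le r_t$. Using $A\le\frac12$ and $2\le b\le5H$, we obtain
$$E_{t+1}-(1-A)E_t\le4L^2\Big[\big(2A-4A(1-A)\big)r_t^2+\frac{2+4b^2}A\delta_t^2\Big]\le\frac{18L^2b^2}A\delta_t^2\le B\|d_t\|^2 .$$
Define the compressor to return $g_1^{t+1}$ on the triple $(g_1^t,\nabla f_1(x^t),\nabla f_1(x^{t+1}))$ for $t\le T-2$. On every other triple, it returns its input. The last display shows that it satisfies (1).

These prescriptions do not conflict. If $r_t>0$, the second component of $g_1^t$ identifies $t$. If $r_t=r_{t+1}=0$, the triple consists of three equal vectors and the output equals the input. At most one $t$ has $r_t=0<r_{t+1}$, and for that $t$ we have $d_t\ne0$. ∎

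**Proof of Theorem 5.4.** Take $L=\sqrt{1-\alpha}\,L_-/50$, $\xi=(1-\alpha)/2$ and $\nu=8$. Then $K=\sqrt{1-\alpha}\,\kappa/200$. Inequality (9) gives (4) with base $2$ and $\tau=2/\log_2(1/\xi)$.

The vector that EF21 compresses is $a^t=\nabla f_1(x^{t+1})-g_1^t=d_t+(2Lw^t,-4Lr_te_t)$. It satisfies
$$\|a^t\|^2\ge\tfrac12\|d_t\|^2-4L^2r_t^2+16L^2r_t^2\ge\tfrac18L_+^2\delta_t^2+12L^2r_t^2 .$$
Consequently,
$$E_{t+1}\le20L^2r_{t+1}^2=10(1-\alpha)L^2r_t^2+160L^2\delta_t^2\le(1-\alpha)\|a^t\|^2 .$$
Set $\mathcal C(a^t)=g_1^{t+1}-g_1^t$, and let $\mathcal C$ be the identity elsewhere. Then $\|\mathcal C(a^t)-a^t\|^2=E_{t+1}$, so $\mathcal C$ is contractive with parameter $\alpha$.

Again there are no conflicts. If $r_t>0$, then $a^t$ identifies $t$. If $r_t=0$, then $a^t=0$ and $g_1^{t+1}=g_1^t$, except in the single round where $r_{t+1}>0$, and there $a^t\ne0$. ∎

## B Proof of the Upper Bound

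Normalize $L_-=1$ and put $\tau=(\log b)/A$. Conditionally on the past, (1) and Assumption 5.2 give
$$\mathbb EG^{t+1}\le(1-A)G^t+BL_+^2\|x^{t+1}-x^t\|^2 ,$$
as in Lemma 5.4 of Richtárik et al. (2022). Also, $\|g^t-\nabla f(x^t)\|^2\le G^t$. All routines have fixed schedules and linear updates, so all second moments below are finite.

We write $(x,G)$ and $(x',G')$ for the point and error before and after a routine, and we condition on its start. For a subproblem $\psi$ of modulus $\lambda$ with minimizer $x^\psi$, put
$$W=\lambda^2\|x-x^\psi\|^2+G,$$
and define $W'$ in the same way from $(x',G')$.

### B.1 Three lemmas

**Lemma B.1.** For $\eta\le1$, $\mathrm{Move}(x',\eta)$ takes $O(\tau(1+\log_b(1/\eta)))$ rounds and ensures $\mathbb EG'\le\eta\,(G+\|x'-x\|^2)$.

*Proof.* After the walk, the expected error is at most $G+H^2\|x'-x\|^2$. The wait multiplies it by at most $\eta/b^2$. ∎

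**Lemma B.2.** Suppose that each call of Contract inside $\mathrm{Flatten}(\psi)$ ensures $\mathbb EW'\le\theta W$ for its own subproblem. Then $\mathrm{Flatten}(\psi)$ ensures
$$\mathbb E\big[\|\nabla\psi(x')\|^2+G'\big]\le W/32 .$$

*Proof.* Let $W_s$ and $W_s'$ be the potentials for $\psi_s$ before and after call $s$. Comparing the values of $\psi_{s+1}$ at the minimizers of $\psi_s$ and $\psi_{s+1}$ gives
$$\|x_{s+1}-x^{\psi_{s+1}}\|\le\|x_{s+1}-x^{\psi_s}\| .$$
Thus $W_{s+1}\le4W_s'$, and so $\mathbb EW_s'\le\theta(4\theta)^sW$.

We have $\nabla\psi(x')=\nabla\psi_S(x')-\sum_{s<S}\lambda_s(x'-x_{s+1})$. Expand each $x'-x_{s+1}$ into successive differences. Since $\sum_{s<i}\lambda_s\le\lambda_i$ and $1+\lambda_S\le2\lambda_S$,
$$\|\nabla\psi(x')\|\le2\sqrt{W_S'}+\sum_{i=1}^S\lambda_i\|x_{i+1}-x_i\|\le5\sum_{i=0}^S\sqrt{W_i'} .$$
The last step uses $\lambda_i\|x_{i+1}-x_i\|\le\sqrt{W_i'}+\sqrt{W_i}$.

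By Minkowski's inequality, $\mathbb E\|\nabla\psi(x')\|^2\le25\theta W/(1-2\sqrt\theta)^2$. Adding $\mathbb EG'\le\theta W$ proves the claim. ∎

**Lemma B.3.** $\mathrm{Contract}(\psi)$ ensures $\mathbb EW'\le\theta W$.

*Proof.* **The case $1\le\lambda\le2$.** Put $Z=\|x-x^\psi\|^2+G$. One step produces a point $x^+$ with
$$\|x^+-x^\psi\|\le\tfrac12\big(\|x-x^\psi\|+\sqrt G\big).$$
Hence $\|x^+-x^\psi\|^2\le Z/2$ and $\|x^+-x\|^2\le3Z$. By Lemma B.1, the new expected error is at most $Z/4$. Each step therefore multiplies $\mathbb EZ$ by at most $3/4$. The claim follows from $Z\le W\le4Z$ and $4(3/4)^{40}\le\theta$.

**The case $\lambda<1$.** Here $\lambda\le\beta\le1$, so the inner subproblems have moduli in $[2\lambda,2]$. By induction on the depth of the recursion, Lemma B.2 applies to them.

In iteration $k$, let $G_k$, $G_k'$, $G_k''$ and $G_{k+1}$ be the errors at the start and after steps 1, 2 and 3. Put $p=\nabla\psi(y_{k+1})$, $\Delta=c_k-y_{k+1}$ and $r=p-\beta\Delta$.

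The vector $r$ is the gradient of the inner subproblem at $y_{k+1}$. By strong convexity, the initial potential of that subproblem is at most $(2\beta\|\Delta\|+\|r\|)^2+G_k'$. Lemma B.2 gives
$$\mathbb E\big[\|r\|^2+G_k''\big]\le\tfrac1{32}\mathbb E\big[8\beta^2\|\Delta\|^2+2\|r\|^2+G_k'\big].$$
Rearranging yields $\mathbb E[\|r\|^2+G_k'']\le\mathbb E[\beta^2\|\Delta\|^2+G_k']$. Expanding $\|r\|^2$, we obtain
$$2\beta\,\mathbb E\langle p,\Delta\rangle\ge\mathbb E\big[\|p\|^2+G_k''-G_k'\big]. \tag{10}$$

Define
$$V_k=S_k\big(\psi(y_k)-\psi(x^\psi)\big)+\tfrac12\|z_k-x^\psi\|^2 .$$
Step 3 uses the vector $p+e$, where $\|e\|^2\le G_{k+1}$. Convexity of $\psi$ and the definition of $c_k$ give
$$V_{k+1}-V_k\le-S_{k+1}\langle p,\Delta\rangle+a_k^2\|p\|^2+a_k^2\|e\|^2-a_k\langle e,z_k-x^\psi\rangle .$$
The last term is at most $V_k/N+\frac N2a_k^2\|e\|^2$. Put $\omega_k=S_{k+1}/(2\beta)$. Then $a_k^2\le\omega_k$ and $\frac18\le\omega_k\le N^2/(8\lambda^2)$. By (10),
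$$\mathbb EV_{k+1}\le\big(1+\tfrac1N\big)\mathbb EV_k+\omega_k\mathbb E\big[G_k'-G_k''+(1+\tfrac N2)G_{k+1}\big]. \tag{11}$$

Next, $\|c_k-y_k\|^2\le\|z_k-y_k\|^2\le20V_k/\lambda$. This is trivial for $k=0$. For $k\ge1$ it follows from strong convexity and $S_k\ge\frac14$. Lemma B.1 therefore gives
$$\mathbb EG_k'\le\eta\,\mathbb E[G_k+20V_k/\lambda],\qquad \mathbb EG_{k+1}\le\eta\,\mathbb EG_k'' .$$
The choice of $\eta$ ensures
$$\omega_k\eta\le\frac{\lambda}{160N},\qquad \eta\big((1+\tfrac N2)\omega_k+\lambda^{-2}\big)\le\omega_k .$$
Substituting into (11), we get
$$\mathbb E\big[V_{k+1}+G_{k+1}/\lambda^2\big]\le\big(1+\tfrac2N\big)\,\mathbb E\big[V_k+G_k/\lambda^2\big].$$

Thus $\mathbb E[\lambda^2V_N+G_N]\le8W$. Since $S_N\ge N^2/(8\beta)$, strong convexity yields
$$\lambda^2\,\mathbb E\|y_N-x^\psi\|^2\le\frac{128\beta}{\lambda N^2}W\le\frac\theta2W .$$
The final wait reduces the expected error to at most $\theta W/2$. ∎

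### B.2 Proof of Theorem 5.5

Apply Lemmas B.2 and B.3 with $\psi=f$ and $\lambda=\mu$. Strong convexity gives
$$\mu^2\|x-x^f\|^2\le2\mu\big(f(x)-f^*\big)\le\|\nabla f(x)\|^2 ,$$
so the claimed contraction follows.

To count rounds, let $u(K)$ be the least number such that Contract takes at most $u(K)\tau/\sqrt\lambda$ rounds for every modulus $\lambda\in[1/K,2]$. Then $u(1)=O(1)$. Summing a geometric series shows that Flatten takes at most $4u(K)\tau/\sqrt\lambda$ rounds for these moduli.

For $\lambda<1$, Contract makes $O(\sqrt{\beta/\lambda})$ iterations. Each call of Move costs $O(\tau(1+\log_b(1/\lambda)))=O(\tau/\sqrt\beta)$ rounds. Each call of Flatten costs at most $4u(1/\beta)\tau/\sqrt\beta$ rounds. Hence $u(K)=O(1)$ for $K\le b^{16}$, and
$$u(K)\le C\big(1+u(\log_b^2K)\big)\qquad\text{for }K>b^{16}.$$

In terms of $t=\log_bK>16$, one step of this recursion replaces $t$ by $t'=2\log_bt$. Since $t'/4\le\log_b(t/4)$, the integer $\log_b^*(t/4)$ decreases at each step. There are thus at most $\log_b^*K$ steps. After enlarging $C$, we have $4u(\kappa)\le C^{1+\log_b^*\kappa}$. ∎

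## C Proofs of the Corollaries

**Proof of Corollary 5.6.** If $B=0$, every estimate is exact. If $A=1$, broadcasting the same point twice makes the estimate exact. In both cases the server can run the accelerated gradient method (Nesterov, 2018), which gives $T^\star=O(\sqrt\kappa)$.

Otherwise, choose $\alpha<1$ with $2(1-\alpha)\le\min\{1-A,B\}$. Every EF21 mechanism of parameter $\alpha$ then satisfies (1), because $\|x-h\|^2\le2\|h-y\|^2+2\|x-y\|^2$. Theorem 5.4 gives the lower bound. Theorem 5.5 gives the upper bound, since $\log_b^*\kappa\le\log_2^*\kappa$. ∎

**Proof of Corollary 5.7.** For the lower bound, repeat the proof of Theorem 5.3 with $\mu=0$ and $K=\kappa/400$. The function $f=L\varphi$ has a minimizer of norm at most $R_0=4\sqrt{KD}$. The final gap is at least
$$3LD=\tfrac32L_-R_0^2/\kappa .$$
The number $D$ is known before the game starts, and the model is invariant under rescaling lengths. We may therefore take $R_0=R$, and the gap then exceeds $\varepsilon$.

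For the upper bound, normalize $L_-=1$ and run Flatten once on $\psi=f+\frac\lambda2\|\cdot-x^0\|^2$ with $\lambda=\varepsilon/R^2$. Since $\|x^0-x^\psi\|\le R$ and $G^0=0$, Lemma B.2 and strong convexity give $\mathbb E\psi(x')-\min\psi\le\varepsilon/64$. Finally, $f\le\psi$ and $\min\psi\le f^*+\varepsilon/2$, so $\mathbb Ef(x')-f^*\le\varepsilon$. The number of rounds is bounded as in Section B.2, with $1/\lambda=\kappa$. ∎
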